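\documentclass{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The order of collisions in one-dimensional log-gases:\\ Hecke algebras and critical percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dyson model of $N\geq3$ Brownian particles with logarithmic repulsion of strength $0<k<1/2$, started from distinct positions. In this range neighboring particles collide, and the dimension of the set of collision times is known. We study the order in which the different pairs collide. We read the sequence of colliding pairs as a product of idempotents in the Hecke algebra of the symmetric group with parameter $e^{2\pi\mathrm{i}k}$, and we find the exact long-time asymptotics of its expectation in every Kazhdan--Lusztig cell representation. The exponent is explicit, and the amplitude is a solution of the Calogero--Moser system which we prove to be positive. For irrational $k$ we also obtain exact formulas at finite times. For even $N$, the amplitudes in the link pattern representation are the pure partition functions of multiple $\mathrm{SLE}_\kappa$ with $\kappa=4/(1-k)$, multiplied by a power of the Vandermonde determinant. In particular, for $k=1/3$ and even $N$, the planar pattern drawn by the collisions has exactly the law of the crossing pattern of critical percolation in the scaling limit.
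\end{abstract}

\section{Introduction and main results}

The Dyson model \cite{Dyson} describes $N$ Brownian particles on the line which repel each other through a logarithmic potential,
\begin{equation}\label{eq:sde}
\ud X_{t,i}=\ud B_{t,i}+k\sum_{j\neq i}\frac{\ud t}{X_{t,i}-X_{t,j}},\qquad X_{t,1}\leq\dots\leq X_{t,N}.
\end{equation}
Here $\beta=2k$ is the inverse temperature. The center of mass is an independent Brownian motion and plays no part below. We therefore subtract it and start the process from a point of
$W=\{x\in\R^N: x_1<\dots<x_N,\ \sum_i x_i=0\}$. We write $L$ for the generator.

The particles never meet if $k\geq1/2$. They do meet if $0<k<1/2$, although two gaps never close at once \cite{CL,Demni09,Lepingle}. Hufnagel and Andraus \cite{HA1} proved that the set of collision times then has Hausdorff dimension $1/2-k$, and they compared this number to an order parameter for a colliding phase. Their result has been extended to other root systems \cite{HA2} and to variable coefficients \cite{AHM}, and the collision threshold has been established for infinitely many particles \cite{AS}. These properties are governed by a single gap, which behaves like a Bessel process when it is small. They do not tell us how the collisions of different pairs are arranged relative to each other. The exact results known to us in that direction stop at the first collision \cite{Demni08,Dubedat}.

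In this paper we show that the whole sequence of collisions has an exactly solvable structure. Throughout, $N\geq3$ and $0<k<1/2$. Write the letter $i$ whenever particles $i$ and $i+1$ collide, and erase immediate repetitions. Up to time $t$ this leaves a finite \emph{collision word} $i_1i_2\dots i_{\ell_t}$. Set
\[
\delta=2\cos\pi k .
\]
The Hecke algebra of the symmetric group $S_N$ with parameter $e^{2\pi\mathrm{i}k}$ has generators $C_1,\dots,C_{N-1}$ and relations
\begin{equation}\label{eq:hecke}
C_i^2=\delta C_i,\qquad C_iC_{i+1}C_i-C_i=C_{i+1}C_iC_{i+1}-C_{i+1},\qquad C_iC_j=C_jC_i\quad(|i-j|\geq2).
\end{equation}
The elements $E_i=C_i/\delta$ are idempotent, so they are insensitive to repetitions. Our object of study is the \emph{collision product}
\[
M_t=E_{i_1}E_{i_2}\cdots E_{i_{\ell_t}} .
\]

Let $\tau_\lambda$ be the irreducible representation of $S_N$ indexed by a partition $\lambda$, and let $s_i$ be the adjacent transpositions. By a \emph{positive representation of shape $\lambda$} we mean a family of matrices $C_i$, indexed by a finite set $\B$, with the following properties.
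\begin{itemize}
\item[(P1)] The entries are polynomials in $\delta$ with nonnegative coefficients, and \eqref{eq:hecke} holds identically.
\item[(P2)] At $\delta=2$, the representation $s_i\mapsto C_i-1$ is isomorphic to $\tau_\lambda$.
\item[(P3)] For all $v,v'\in\B$, some product of the $C_i$, possibly empty, has a nonzero $(v,v')$ entry.
\end{itemize}
The left cell representations of Kazhdan and Lusztig have these properties, and they realize every shape \cite{KL79,KL80}. With $n(\lambda)=\sum_i(i-1)\lambda_i$ and $\lambda'$ the conjugate partition, put
\begin{equation}\label{eq:a}
a_\lambda=(1-k)\,n(\lambda)+k\,n(\lambda')-\frac{kN(N-1)}2 .
\end{equation}

\begin{theorem}\label{th:main}
Let $0<k<1/2$, and evaluate $M_t$ in a positive representation of shape $\lambda$. There are a function $h:W\to(0,\infty)^\B$ and a vector $\chi\in(0,\infty)^\B$ such that, for every $x\in W$, the process $M_th(X_t)$ is a $\PP^x$-martingale and
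\[
\lim_{t\to\infty}t^{a_\lambda/2}\,\EE^x[M_t]=h(x)\,\chi^{\mathsf T}.
\]
The function $h$ is homogeneous of degree $a_\lambda$, and its components solve the Calogero--Moser system \eqref{eq:CM}.
\end{theorem}

For $\lambda=(1^N)$ all $E_i$ vanish, and we recover the decay $t^{-(1-2k)N(N-1)/4}$ of the probability of no collision (compare \cite{Demni08}). For $\lambda=(N)$ we have $M_t=1$. All other shapes are sensitive to the order of the collisions.

There is also a formula at finite times. Realize $\tau=\tau_\lambda$ by orthogonal matrices, and call a polynomial $p$ with values in this representation \emph{equivariant} if $p(\sigma x)=\tau(\sigma)p(x)$ for all permutations $\sigma$.

\begin{theorem}\label{th:exact}
In the setting of Theorem~\ref{th:main}, let $k$ be irrational. The Knizhnik--Zamolodchikov (KZ) equations
\[
\partial_i\Psi=-k\sum_{j\neq i}\frac{\Psi\,(1-\tau(s_{ij}))}{x_i-x_j}
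\]
have an invertible matrix solution $\Psi$ such that, for every equivariant polynomial $p$, every $x\in W$ and every $t>0$,
\[
\EE^x\big[M_t\,\Psi(X_t)p(X_t)\big]=\sum_{l\geq0}\frac{t^l}{l!}\,L^l(\Psi p)(x).
\]
The sum is finite, and these identities determine the matrix-valued measure $\EE^x[M_t;X_t\in\ud y]$. Moreover, $h=\Psi p_0$ for an equivariant polynomial $p_0$ of the lowest possible degree $n(\lambda)$.
\end{theorem}

For shapes with at most two columns the results have a geometric meaning. Draw the trajectories in space-time, with time running upwards. At each letter of the collision word, join the two incoming trajectories to each other and the two outgoing ones to each other. After removing the $o_t$ closed loops, we are left with a planar pairing $D_t$ of the $N$ initial and the $N$ final positions. A strand of $D_t$ which joins an initial to a final position is a \emph{through strand}. In the Temperley--Lieb quotient of the Hecke algebra,
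\[
M_t=\omega_tD_t,\qquad \omega_t=\delta^{\,o_t-\ell_t}.
\]
For even $N$, a \emph{link pattern} is a planar pairing of $N$ points on a line. If we attach a link pattern $\fq$ to the top of $D_t$, we obtain a link pattern $D_t\circ\fq$ of the initial positions, together with $o(D_t,\fq)$ further loops. Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$, and let $\mathcal Z^{(\kappa)}_\fp$ be the pure partition functions of multiple $\mathrm{SLE}_\kappa$, which we recall in Section~\ref{sc:planar}.

\begin{theorem}\label{th:planar}
Let $0<k<1/2$ and $x\in W$.
\begin{itemize}
\item[(a)] For $0\leq j\leq N$ with $N-j$ even, as $t\to\infty$,
\[
\EE^x[\omega_t;\ D_t\text{ has $j$ through strands}]\asymp t^{-\vartheta_j},\qquad
\vartheta_j=\frac{(1-3k)N(N-2)+(1-k)j^2-2kj}{8}.
\]
\item[(b)] Let $N$ be even and $\kappa=4/(1-k)$. There are constants $c_\fq>0$, independent of $x$ and $\fp$, such that for all link patterns $\fp,\fq$,
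\[
\lim_{t\to\infty}t^{\vartheta_0}\,\EE^x\big[\omega_t\,\delta^{\,o(D_t,\fq)};\ D_t\circ\fq=\fp\big]=c_\fq\,\Delta(x)^{(1-3k)/2}\,\mathcal Z^{(\kappa)}_\fp(x).
\]
\end{itemize}
\end{theorem}

The colliding phase $0<k<1/2$ thus corresponds to the range $4<\kappa<8$, in which SLE curves touch each other without filling space, and $\delta=-2\cos(4\pi/\kappa)$ is the usual loop weight. At $k=1/3$ we have $\delta=1$, and all weights disappear.

\begin{corollary}\label{co:percolation}
Let $k=1/3$ and $x\in W$. For $0\leq j\leq N$ with $N-j$ even,
\[
\PP^x(D_t\text{ has $j$ through strands})\asymp t^{-j(j-1)/12}.
\]
If $N$ is even, then almost surely the initial positions are eventually paired among themselves by a fixed link pattern $\fp_\infty$, and
\[
\PP^x(\fp_\infty=\fp)=\mathcal Z^{(6)}_\fp(x).
\]
\end{corollary}

The right-hand side is the probability, in the scaling limit, that the interfaces of critical site percolation on the triangular lattice form the pattern $\fp$ in the half-plane, when the boundary color changes at $x_1,\dots,x_N$; see \cite{Smirnov} and \cite[eq.~(1.5)]{FLPW}. To picture the statement, color the regions between the trajectories alternately black and white. A collision cuts one region and joins its two neighbors. The initial intervals are then connected to each other with the same probabilities as in critical percolation.

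Let us place these results among earlier work. At $k=0$ we have $E_i=(1+s_i)/2$, and $M_t$ is the conditional expectation of the permutation performed by independent Brownian motions, given the union of their graphs. This is the reflection principle behind the Karlin--McGregor formula \cite{KM} and the positivity of immanants \cite{Stembridge,RS}. Theorem~\ref{th:exact} extends it to interacting particles. The relation between the SLE equations and Calogero--Sutherland operators is due to Cardy \cite{Cardy}; see also \cite{DC}. Processes of Dyson type drive multiple SLE up to the first collision \cite{BBK,HWY}, and Dub\'edat \cite{Dubedat} studied the differential equations for percolation crossing probabilities. For $N=4$ the first collision already decides $\fp_\infty$, so that case of the last formula follows from these works. The appearance of the Hecke algebra as the monodromy of the KZ equations is classical \cite{Kohno,Opdam,GGOR}. Our starting point is that the collisions of \eqref{eq:sde} apply the spectral projections of this monodromy, one after another.

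This observation yields only local martingales. The $E_i$ are not orthogonal projections, their products can grow exponentially, and the collision word becomes long whenever the process approaches a multiple collision. Even the finiteness of $\EE^x[M_t]$ is therefore not evident. The main step is to prove that $h$ is positive. We do so by induction over subsystems, on the model of the HVZ theorem for many-body Schr\"odinger operators \cite[Section~XIII.5]{ReedSimon}. The subsystems control the essential spectrum of an angular semigroup, and the KZ solutions identify its principal eigenfunction.

Section~\ref{sc:setting} fixes the setting and constructs the local martingales. Section~\ref{sc:KZ} treats the KZ solutions and their behavior near multiple collisions. Positivity is established in Section~\ref{sc:positivity}, and Theorems~\ref{th:main} and~\ref{th:exact} follow in Section~\ref{sc:expectation}. Section~\ref{sc:planar} deals with planar diagrams, and Section~\ref{sc:conclusions} lists some open questions.

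\section{Setting and basic properties}\label{sc:setting}

\subsection{Subsystems}

For $J\subset\{1,\dots,N-1\}$, let $G_J$ be the group generated by $s_j$, $j\in J$. Let $R_J$ be the set of roots $\alpha(x)=x_b-x_a$, $a<b$, whose reflection $s_\alpha$ lies in $G_J$. We identify roots with vectors and denote their span by $V_J$. The \emph{gaps} are $\alpha_j(x)=x_{j+1}-x_j$, $j\in J$, and the chamber $W_J\subset V_J$ is the set where all gaps are positive. Its \emph{$j$th face} is the part of the boundary where $\alpha_j$ is the only vanishing gap. We put
\[
w_J=\prod_{\alpha\in R_J}\alpha^{2k},\qquad\gamma_J=k|R_J|,\qquad\nu_J=\gamma_J+\frac{|J|}2-1,\qquad
L_J=\frac12\nabla^2+k\sum_{\alpha\in R_J}\frac{\partial_\alpha}{\alpha(x)} .
\]
We fix $J$ with $|J|\geq2$ and usually omit it from the notation. The Dyson model is the case $J=\{1,\dots,N-1\}$. We write $S$ for the intersection of $W$ with the unit sphere, $\ud\theta$ for its surface measure, and
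\[
\rho(x)=\rho_J(x)=\text{the second smallest gap of }x .
\]
The letter $C$ without an index denotes a constant that may change from line to line.

The process $X$ with generator $L$ is a radial Dunkl process. It is the unique solution of its stochastic differential equation, which has a pathwise integrable drift and no boundary term \cite{CL,Demni09}. It is a strong Markov process with Brownian scaling and has a symmetric transition density with respect to $w\,\ud x$ \cite{RV}. If it starts with $\rho>0$, as we always assume, then $\rho(X_t)>0$ for all $t$ almost surely \cite{Lepingle}.

We also need polar coordinates. Let $A_t=\int_0^t|X_u|^{-2}\ud u$. By It\^o's formula,
\begin{equation}\label{eq:skew}
\log|X_t|=\log|X_0|+\widetilde B_{A_t}+\nu A_t,\qquad X_t/|X_t|=\Theta_{A_t},
\end{equation}
where $\widetilde B$ is a Brownian motion and the second identity defines $\Theta$. If $P$ is an invariant homogeneous polynomial of degree $d$ with $LP=0$, then
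$\exp\big(\mathrm i\xi\widetilde B_u+\tfrac u2(\xi^2+d(d+2\nu))\big)P(\Theta_u)$ is a martingale for every real $\xi$. Such polynomials span a dense subspace of the continuous functions on $\overline S$, and different degrees are orthogonal for $w\,\ud\theta$ \cite{DX}. Hence $\Theta$ is a diffusion independent of $\widetilde B$, it is symmetric with respect to $w\,\ud\theta$, and its generator has compact resolvent.

\subsection{Representations}

The group $G$ is a product of symmetric groups. Its irreducible representations $\tau_\lambda$ are indexed by tuples of partitions, and we define $n(\lambda)$ and $n(\lambda')$ by summing over the tuple. We use two classical facts \cite{Macdonald,GP}:
\begin{itemize}
\item[(R1)] $\sum_{\alpha\in R}s_\alpha$ acts on $\tau_\lambda$ as the scalar $n(\lambda')-n(\lambda)$.
\item[(R2)] The lowest degree in which $\tau_\lambda$ occurs in the polynomials is $n(\lambda)$.
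\end{itemize}
As in \eqref{eq:a}, we set $a_\lambda=(1-k)n(\lambda)+kn(\lambda')-\gamma$. Since $n(\lambda)+n(\lambda')\geq1$,
\begin{equation}\label{eq:alower}
a_\lambda\geq k-\gamma>-\nu .
\end{equation}

Let $H_J$ be the algebra with generators $C_j$, $j\in J$, and relations \eqref{eq:hecke}. Its positive representations are defined by (P1)--(P3). The transpose of a positive representation is positive and has the same shape. In the Kazhdan--Lusztig basis, the left regular representation of $H_J$ satisfies (P1) and is block triangular, with positive representations on the diagonal \cite{KL79,KL80}. For irrational $k$, the algebra $H_J$ is semisimple \cite{GP}.

\subsection{The collision product}

The collision word is finite on bounded time intervals, because $\rho(X)$ would vanish at an accumulation point of the times at which letters are read. If $X$ starts on a face, the first letter is read at time $0$. Since $E_j^2=E_j$, the product $M$ is a multiplicative functional. In a positive representation we may therefore define a semigroup on nonnegative $\R^\B$-valued functions by
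\[
P_tf(x)=\EE^x[M_tf(X_t)] .
\]
Inequalities, absolute values and positive parts of such functions are taken componentwise. Time reversal reverses the collision word. Thus, if $\widehat P_t$ belongs to the transposed representation and $\ip fg=\int_Wf\cdot g\;w\,\ud x$, then
\begin{equation}\label{eq:reversal}
\ip{f}{P_tg}=\ip{\widehat P_tf}{g}\qquad(f,g\geq0).
\end{equation}

\begin{lemma}\label{lm:support}
In a positive representation, for all $x\in W$, $t>0$ and $v,v'\in\B$, the measure $\EE^x[(M_t)_{vv'};X_t\in\cdot\,]$ charges every subset of $W$ of positive Lebesgue measure.
\end{lemma}

\begin{proof}
By Girsanov's theorem, the law of $X$ is equivalent to that of a Brownian motion until it leaves a compact subset of $W$. In a small neighborhood of a point of the $j$th face, it is equivalent to the law under which $\alpha_j/\sqrt2$ is a Bessel process of dimension $1+2k<2$ and the orthogonal coordinates are independent Brownian motions. So in any given time, and with positive probability, $X$ can travel to a prescribed face, touch it, and return to the interior without meeting another face. By the Markov property, every word without immediate repetitions occurs with positive probability, together with a final position in the prescribed set. It remains to use (P3).
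\end{proof}

We call a smooth function $F:W\to\R^\B$ \emph{admissible} if the following holds near every point of the $j$th face, for each $j\in J$: the function $E_jF$ extends smoothly across the face, $(1-E_j)F$ extends continuously with value $0$ on the face, and $LF$ is bounded. We use the same term for time-dependent functions, with $\partial_t+L$ in place of $L$.

\begin{lemma}\label{lm:martingale}
If $F$ is admissible, then $M_tF(t,X_t)-\int_0^tM_u(\partial_u+L)F(u,X_u)\,\ud u$ is a continuous local martingale.
\end{lemma}

\begin{proof}
Let $t_1<t_2<\dots$ be the times at which letters are read. After stopping at $t_n$ and at the exit from a compact subset of $\{\rho>0\}$, the process is bounded on bounded time intervals. Before $t_1$, It\^o's formula applies to $F$. On $[t_l,t_{l+1})$ the matrix $M_t$ is constant and equal to $M_tE_{i_l}$, and $X$ meets no face other than the $i_l$th. There It\^o's formula applies to $E_{i_l}F$. Finally, there is no jump at $t_l$, because $F=E_{i_l}F$ on the $i_l$th face.
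\end{proof}

\section{Solutions of the KZ equations}\label{sc:KZ}

The Dunkl operators
\[
T_\xi f(x)=\partial_\xi f(x)+k\sum_{\alpha\in R}\alpha(\xi)\frac{f(x)-f(s_\alpha x)}{\alpha(x)},\qquad\xi\in V,
\]
act on smooth functions on the complement of the hyperplanes $\{\alpha=0\}$. They commute and are equivariant \cite{DX}. In orthonormal coordinates, $\sum_iT_i^2=2L$ on invariant functions, and
\begin{equation}\label{eq:euler}
\sum_ix_iT_i=\sum_ix_i\partial_i+k\sum_{\alpha\in R}(1-s_\alpha).
\end{equation}
We identify a scalar function on $W$ with its invariant extension. The \emph{Calogero--Moser system} is
\begin{equation}\label{eq:CM}
q(T)f=0\quad\text{for all invariant polynomials $q$ with $q(0)=0$.}
\end{equation}
It includes the equation $Lf=0$. The aim of this section is the following supply of admissible functions.

\begin{theorem}\label{th:KZ}
Let $k$ be irrational, and fix a positive representation of $H_J$ of shape $\lambda$. The KZ equations for $G$ and $\tau_\lambda$ have an invertible matrix solution $\Psi$ with the following properties. If $p$ is a homogeneous equivariant polynomial, then $F=\Psi p$ is admissible and homogeneous of degree $a_\lambda+\deg p-n(\lambda)$, and
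\begin{equation}\label{eq:corner}
\|F\|\leq C\rho^{-C}\ \text{ on }S,\qquad\int_S\|F\|^2\rho^{-2}\,w\,\ud\theta<\infty .
\end{equation}
Moreover, $LF=\Psi p'$, where $p'$ is zero or equivariant and homogeneous of degree $\deg p-2$. If $\deg p=n(\lambda)$, the components of $F$ solve \eqref{eq:CM}.
\end{theorem}

We treat the KZ and Calogero--Moser systems together, because we will need the latter at rational $k$. Let $\mathcal T$ be an orthogonal representation of $G$, and let $\Lambda_\xi$ be commuting operators on $\mathcal T$ which depend linearly and equivariantly on $\xi\in V$. Consider the system
\begin{equation}\label{eq:system}
\partial_\xi g=\Big(\Lambda_\xi-k\sum_{\alpha\in R}\frac{\alpha(\xi)}{\alpha(x)}(1-s_\alpha)\Big)g,\qquad g:W\to\mathcal T .
\end{equation}
If $g$ is extended by $g(\sigma x)=\sigma g(x)$, it reads $T_\xi g=\Lambda_\xi g$. The system is completely integrable. This is well known for $\Lambda=0$, and the additional curvature terms vanish because $[\Lambda_\xi,s_\alpha]=\alpha(\xi)\Lambda_\alpha s_\alpha$. We identify solutions with their values at a base point of $W$. Two cases concern us.
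\begin{itemize}
\item[(i)] $\mathcal T=\tau_\lambda$ and $\Lambda=0$. These are the KZ equations, for a single row of $\Psi$.
\item[(ii)] $\mathcal T$ is the dual of the polynomial ring modulo the ideal generated by the invariants without constant term, and $\Lambda_\xi$ is the transpose of multiplication by $\xi$. The formulas $f(x)=g(x)(1)$ and $g(x)(q)=q(T)f(x)$ give a bijection between the solutions of \eqref{eq:system} and those of \eqref{eq:CM}.
\end{itemize}
We call $f=p\cdot g$ a \emph{KZ function} if $g$ solves a system \eqref{eq:system} and $p:V\to\mathcal T$ is an equivariant polynomial. Such functions are invariant. By (ii), every solution of \eqref{eq:CM} is a KZ function.

The first lemma is standard \cite{Kohno,Opdam,GGOR}. We include the argument in order to fix the parameters.

\begin{lemma}\label{lm:face}
Let $|k|<1/2$. Near the $j$th face, every solution of \eqref{eq:system} is a sum of two solutions,
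\[
g=g_0+\alpha_j^{-2k}g_1,\qquad g_0(s_jx)=s_jg_0(x),\qquad g_1(s_jx)=-s_jg_1(x),
\]
with $g_0$ and $g_1$ analytic across the face. The projections $\Pi_j:g\mapsto g_0$ depend analytically on $k$, and the operators $\delta\Pi_j$ satisfy \eqref{eq:hecke}.
\end{lemma}

\begin{proof}
Near a point of the face, the system has a logarithmic pole along $\{\alpha_j=0\}$ with residue $-k(1-s_j)$. The eigenvalues $0$ and $-2k$ do not differ by a nonzero integer. So there is a unique fundamental matrix $\mathsf H(x)\alpha_j^{-k(1-s_j)}$ with $\mathsf H$ analytic and equal to the identity at that point, and $\mathsf H$ is analytic in $k$. Uniqueness and equivariance give $\mathsf H(s_jx)=s_j\mathsf H(x)s_j$. Splitting $\mathcal T$ into the eigenspaces of $s_j$ yields the decomposition. It does not depend on the point, since the face is connected.

Continue $g$ along a half-turn around $\{\alpha_j=0\}$ from $W$ to $s_jW$, and pull it back by $s_j$. This operation is $\Pi_j-q(1-\Pi_j)$ with $q=e^{-2\pi\mathrm ik}$. These operators are the monodromies of the standard generators of the braid group, so they satisfy the braid relations. Expanding those relations and using $(1+q)^2/q=\delta^2$ gives \eqref{eq:hecke}.
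\end{proof}

For equivariant $p$, the function $p\cdot g_1$ is odd under $s_j$. Hence, near the $j$th face,
\begin{equation}\label{eq:AB}
p\cdot g=p\cdot\Pi_jg+\alpha_j^{1-2k}\times(\text{an analytic function}).
\end{equation}
A decomposition of this form into two analytic functions is unique, since $0<1-2k<1$.

KZ functions may blow up where several gaps vanish. The next lemma shows that they do so slowly enough. The coordinates in its proof are those of the wonderful model, which Shelley-Abrahamson \cite{SA} used for a related purpose.

\begin{lemma}\label{lm:corner}
Every homogeneous KZ function $f=p\cdot g$ satisfies \eqref{eq:corner}.
\end{lemma}

\begin{proof}
We may assume that $f\neq0$.

\emph{Step 1: one scale.} Let $z\in\partial W$ and $I=\{j:\alpha_j(z)=0\}$, and let $y\in V$ avoid the hyperplanes of $R_I$. The function $\varepsilon\mapsto g(z+\varepsilon y)$ solves a linear differential equation with a regular singular point at $0$. Its residue $-k\sum_{\alpha\in R_I}(1-s_\alpha)$ is symmetric and independent of $y$. Therefore $g(z+\varepsilon y)$ and $f(z+\varepsilon y)$ have convergent expansions in real powers of $\varepsilon$ and bounded powers of $\log\varepsilon$. The coefficients are analytic in $y$, and the expansions can be differentiated term by term. Let $\varepsilon^b(\log\varepsilon)^lf_0(y)$ be the leading term of $f(z+\varepsilon y)$ that does not vanish identically. Then $f_0$ is $G_I$-invariant and homogeneous of degree $b$. We claim that
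\begin{equation}\label{eq:onescale}
b\geq k-\gamma_I .
\end{equation}

Let $T^I_\xi$, $\xi\in V$, be the Dunkl operators of $G_I$ in the variable $y$. Consider the functions $r(y)\cdot g(z+y)$, where $r$ is $\mathcal T$-valued and analytic near $0$. This class is stable under $T^I_\xi$. Indeed, the terms of \eqref{eq:system} that do not come from $R_I$ are analytic near $z$, and divided differences of analytic functions are analytic. There is a single $b_0$ such that every function in the class is $O(\varepsilon^{b_0})$ at $\varepsilon y$. If $q$ is a homogeneous polynomial of degree $d$, the expansion of $q(T^I)f(z+\cdot)$ at $\varepsilon y$ contains the term $\varepsilon^{b-d}(\log\varepsilon)^l\,q(T^I)f_0(y)$. It follows that $q(T^I)f_0=0$ whenever $d>b-b_0$.

Let $d$ be the largest degree for which the space $\{q(T^I)f_0:q\text{ homogeneous of degree }d\}$ is nonzero. As a representation of $G_I$, this space is a quotient of the polynomials of degree $d$. If $\tau_\mu$ is an irreducible subrepresentation, then $d\geq n(\mu)$ by (R2). Its elements have degree $b-d$ and are annihilated by all $T^I_\xi$. By \eqref{eq:euler} and (R1),
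\[
b+\gamma_I=d+k\big(n(\mu')-n(\mu)\big)\geq(1-k)n(\mu)+kn(\mu')\geq k,
\]
which is \eqref{eq:onescale}.

\emph{Step 2: all scales.} Divide $W$ into sectors according to the order of the gaps. In one sector, call them $y_1\leq\dots\leq y_r$ with $r=|J|$, and let $I_l$ be the set of indices of the $l$ smallest ones. By homogeneity we may replace $S$ by the section $y_r=1$. On it we use the coordinates $u_l=y_l/y_{l+1}\in(0,1]$, $1\leq l<r$. Each root $\alpha$ is the product of the $u_l$ with $\alpha\in R_{I_l}$ and of a polynomial which is positive on $[0,1]^{r-1}$. Consequently
\[
w\asymp\prod_lu_l^{2\gamma_{I_l}},\qquad\rho=\prod_{l\geq2}u_l,\qquad\ud y_1\cdots\ud y_{r-1}=\prod_lu_l^{l-1}\,\ud u_l .
\]
Also, near the closed cube, \eqref{eq:system} is singular only through logarithmic poles along the coordinate hyperplanes. Near each point of the cube, $f$ is therefore a finite sum of holomorphic functions multiplied by powers and logarithms of the coordinates which vanish at that point \cite{Deligne}. The powers are real, since the residues are symmetric.

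Letting $u_l\to0$, with the other coordinates fixed and positive, is a limit of the kind treated in Step 1, with $I=I_l$. So $u_l$ occurs in the expansion of $f$ only with exponents at least $k-\gamma_{I_l}$. For $l=1$ this bound is $0$, and by \eqref{eq:AB} no logarithm accompanies the exponent $0$. By compactness of the cube,
\[
|f|\leq C\prod_{l\geq2}u_l^{k/2-\gamma_{I_l}} .
\]
This gives the first bound in \eqref{eq:corner}. The integrand in the second is at most $C\prod_{l\geq2}u_l^{k+l-3}$ in these coordinates, which is integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:KZ}]
Consider case (i). The operators $\delta\Pi_j$ and the matrices $C_j^{\mathsf T}$ are two analytic families of representations of $H_J$ for $|k|<1/2$. At $k=0$ we have $\delta\Pi_j=1+s_j$, so both reduce to $\tau_\lambda$. By Tits' deformation theorem \cite{GP} their characters agree for small $k$, and by analyticity they agree for all $k$. For irrational $k$, semisimplicity shows that the representations are isomorphic. Thus there is a basis $(g_v)_{v\in\B}$ of solutions with
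\begin{equation}\label{eq:intertwine}
\Pi_jg_v=\sum_{v'}(E_j)_{vv'}\,g_{v'} .
\end{equation}
Let $\Psi$ be the matrix with rows $g_v$, so that $F_v=p\cdot g_v$. By \eqref{eq:AB} and \eqref{eq:intertwine}, $E_jF$ is analytic across the $j$th face and $(1-E_j)F=O(\alpha_j^{1-2k})$. The degree of $F$ follows from \eqref{eq:system} and (R1), and \eqref{eq:corner} is Lemma~\ref{lm:corner}.

For any polynomial $p$ with values in $\tau_\lambda$, equivariant or not, \eqref{eq:system} gives
\[
T_\xi(p\cdot g)=\Big(\partial_\xi p+k\sum_{\alpha\in R}\alpha(\xi)\,s_\alpha\frac{p(x)-p(s_\alpha x)}{\alpha(x)}\Big)\cdot g .
\]
Hence, if $q$ is invariant and homogeneous, then $q(T)F=\Psi p'$ with $p'$ equivariant of degree $\deg p-\deg q$. This proves the assertion on $LF$, which is in particular locally bounded at the faces. If $\deg p=n(\lambda)$ and $\deg q>0$, then $p'=0$ by (R2).
\end{proof}

\section{Positivity}\label{sc:positivity}

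We come to the central step.

\begin{theorem}\label{th:positive}
Let $0<k<1/2$, and fix a positive representation of $H_J$ of shape $\lambda$. There is an admissible function $h:W\to(0,\infty)^\B$, homogeneous of degree $a_\lambda$, whose components solve \eqref{eq:CM}. If $k$ is irrational, then $h=\Psi p_0$ with $\deg p_0=n(\lambda)$, and every nonnegative admissible solution of $LF=0$ which is homogeneous of degree $a_\lambda$ is a multiple of $h$.
\end{theorem}

We work on a time scale on which multiple collisions are infinitely far away. Define $\zeta_s$ by $\int_0^{\zeta_s}\rho(X_t)^{-2}\ud t=s$, and put
\[
Y_s=X_{\zeta_s},\qquad\theta_s=Y_s/|Y_s|,\qquad M(s)=M_{\zeta_s},\qquad A(s)=A_{\zeta_s}=\int_0^s\rho(\theta_u)^2\,\ud u\leq2s .
\]
The times $\zeta_s$ are finite because $A_\infty=\infty$, and they tend to infinity because $\rho(X)$ never vanishes. By \cite[Theorem~6.2.1]{FOT}, the time-changed processes $Y$ and $\theta$ have the same Dirichlet energies as $X$ and $\Theta$, and they are symmetric with respect to
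\[
m=\rho^{-2}w\,\ud x\quad\text{on }W,\qquad m_0=\rho^{-2}w\,\ud\theta\quad\text{on }S .
\]

Cut the path into steps at the times $\eta_0=0$ and $\eta_{n+1}=\inf\{t>\eta_n:|X_t-X_{\eta_n}|=\rho(X_{\eta_n})/4\}$. Let $K_s=\min\{n:\eta_n>\zeta_s\}$.

\begin{lemma}\label{lm:steps}
For every $s$, all exponential moments of $K_s$ are bounded uniformly in the starting point $x$. For $t\leq\eta_n$, the quantities
\[
\|M_t\|,\qquad\big(\rho(X_t)/\rho(x)\big)^{\pm1},\qquad\big(|X_t|/|x|\big)^{\pm1},\qquad|X_t-x|/\rho(x)
\]
are at most $C^n$, for all $n\geq1$.
\end{lemma}

\begin{proof}
During a step, each gap changes by less than $\rho(X_{\eta_n})/2$. So at most one face is visited, and $\rho(X)$ and $|X|$ change by a factor of at most $2$. This proves the second assertion.

The drift of $|X_t-x|^2$ is $|J|+2k\sum_\alpha\big(1-\alpha(x)/\alpha(X_t)\big)\leq|J|+2\gamma$. Hence $\PP^x(\eta_1\leq t)\leq Ct/\rho(x)^2$. On the new time scale, a step therefore lasts less than $u$ with conditional probability at most $Cu$. The conditional Laplace transform of its duration at $b>0$ is then at most $C/b$. It follows that $\PP^x(K_s>n)\leq e^{bs}(C/b)^n$ for every $b>0$.
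\end{proof}

For a functional $\Xi$ of the path up to $\zeta_s$, define operators on $L^2(m)$ and $L^2(m_0)$, respectively, by
\[
\mathbf S_s[\Xi]f(x)=\EE^x[\Xi f(Y_s)],\qquad\mathbf U_s[\Xi]f(\theta)=\EE^\theta[\Xi f(\theta_s)].
\]
By the Cauchy--Schwarz inequality and symmetry,
\begin{equation}\label{eq:CS}
\|\mathbf S_s[\Xi]\|,\ \|\mathbf U_s[\Xi]\|\leq\sup_x\EE^x\big[\|\Xi\|^2\big]^{1/2}.
\end{equation}
If $\Xi\geq0$ depends only on the path of $\Theta$, then
\begin{equation}\label{eq:mellin}
\|\mathbf S_s[\Xi]\|=\big\|\mathbf U_s[\Xi\,e^{-\nu^2A(s)/2}]\big\| .
\end{equation}
To see this, note that $m=r^{2\nu-1}\ud r\otimes m_0$ with $r=|x|$. Multiply by $r^\nu$ and take the Fourier transform in $\log r$. By \eqref{eq:skew} and the independence of $\widetilde B$ and $\Theta$, the operator $\mathbf S_s[\Xi]$ becomes the direct integral over $\xi\in\R$ of $\mathbf U_s[\Xi\,e^{-(\nu^2+\xi^2)A(s)/2}]$. The norms of these operators are largest at $\xi=0$, and they are continuous in $\xi$ because $A(s)\leq2s$.

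For irrational $k$ we will prove, by induction on $|J|$, the statement
\begin{equation}\label{eq:H}
\lim_{s\to\infty}\big\|\mathbf S_s\big[\|M(s)\|\big]\big\|=0,\quad\text{with $M$ in the left regular representation of }H_J.
\end{equation}
The tool is the family of angular operators
\[
U^c_s=\mathbf U_s\big[e^{-cA(s)}M(s)\big],\qquad c\in\R,
\]
in a positive representation. By Lemma~\ref{lm:steps} and \eqref{eq:CS}, $(U^c_s)_{s\geq0}$ is a semigroup of positive operators on $L^2(m_0;\R^\B)$ with locally bounded norms. By Lemma~\ref{lm:support} it is \emph{irreducible}: if $f\geq0$ is not almost everywhere zero, then all components of $\int_0^\infty U^c_sf\,\ud s$ are positive at every point of $S$.

\begin{lemma}\label{lm:essential}
Suppose that $|J|=2$, or that \eqref{eq:H} holds for all $I\subset J$ with $|I|=|J|-1$. Then there is $s>0$ with the following property. For each $c\in\R$ there is $\varepsilon>0$ such that $\one_{\{\rho<\varepsilon\}}U^c_s$ has norm at most $1/2$ and $\one_{\{\rho\geq\varepsilon\}}U^c_s$ is compact.
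\end{lemma}

\begin{proof}
We first prove compactness, for arbitrary $s$ and $\varepsilon$. Since $m_0\geq\frac12w\,\ud\theta$, the Markov operator $\mathbf U_s[1]$ maps $L^2(m_0)$ boundedly into the form domain of $\Theta$. This domain embeds compactly in $L^2(w\,\ud\theta)$, so $\one_{\{\rho\geq\varepsilon\}}\mathbf U_s[1]$ is compact on $L^2(m_0)$. The contribution of $\{K_s\leq n\}$ to any entry of $\one_{\{\rho\geq\varepsilon\}}U^c_s$ is dominated by a multiple of this operator. A positive operator on $L^2$ that is dominated by a compact one is compact \cite{DF}. The contribution of $\{K_s>n\}$ tends to zero in norm by \eqref{eq:CS} and Lemma~\ref{lm:steps}.

We turn to the norm bound. If $|J|=2$, then $\rho$ is bounded below on $S$ and there is nothing to prove. Otherwise, cover the cone $\{\rho<\varepsilon|x|\}$ by its subsets $\mathcal D_i$, $i\in J$, on which $\alpha_i$ is the largest gap. On $\mathcal D_i$ we have $\alpha_i(x)\geq|x|/C$. Fix $i$, $s$ and $n$, put $I=J\setminus\{i\}$, and let $x\in\mathcal D_i$. By Lemma~\ref{lm:steps}, for small $\varepsilon$ and all $t\leq\eta_n$, the gap $\alpha_i(X_t)$ stays comparable to $|x|$ and larger than $\rho_J(X_t)$. Up to that time, the letter $i$ does not occur and $\rho_J(X_t)=\rho_I(X_t)$.

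Let $\PP_I^x$ be the law of the process on $V_J$ whose drift comes from $R_I$ only, and let $\Phi=\frac12\log(w_J/w_I)$. Up to time $\eta_n$, the density of $\PP^x$ with respect to $\PP^x_I$ is
\[
\exp\Big(\Phi(X_t)-\Phi(x)-\int_0^t\big(L_I\Phi+\tfrac12|\nabla\Phi|^2\big)(X_u)\,\ud u\Big).
\]
The function $\Phi$ is smooth and $G_I$-invariant where the roots of $R_J\setminus R_I$ are positive. So the integrand is smooth there and homogeneous of degree $-2$, and it is $O(|x|^{-2})$ along the path. On $\{K_s\leq n\}$ we have $\zeta_s\leq sC^{2n}\varepsilon^2|x|^2$. The integral up to $\zeta_s$ is thus at most $1$ in absolute value when $\varepsilon$ is small. For scalar $f\geq0$ on $W_J$, extended by zero, we obtain
\[
e^{\Phi(x)}\,\EE^x\big[\|M(s)\|f(Y_s);K_s\leq n\big]\leq C\,\EE^x_I\big[\|M(s)\|\,(e^\Phi f\one_{\{\rho_I=\rho_J\}})(Y_s)\big].
\]
On the right we may take $M$ in the regular representation of $H_I$, and $C$ does not depend on $s$ or $n$. On $\{\rho_I=\rho_J\}$, multiplication by $e^\Phi$ is an isometry from $L^2(m)$ to $L^2(\rho_I^{-2}w_I\,\ud x)$.

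Under $\PP_I$, the process consists of the subsystem $I$ and an independent Brownian motion orthogonal to $V_I$. A Fourier transform in that direction inserts the factor $e^{-\xi^2\zeta_s/2}\leq1$. Hence the operator on the right has norm at most $C$ times the norm in \eqref{eq:H} for $I$, which we call $\phi_I(s)$. We bound the contribution of $\{K_s>n\}$ by \eqref{eq:CS}, let $\varepsilon\to0$ and then $n\to\infty$, and apply \eqref{eq:mellin}. This gives
\[
\limsup_{\varepsilon\to0}\big\|\one_{\{\rho<\varepsilon\}}U^{\nu^2/2}_s\big\|\leq C\sum_{i\in J}\phi_{J\setminus\{i\}}(s).
\]
Choose $s$ so large that the right-hand side is at most $1/4$. Finally, for starting points in $S$ with $\rho<\varepsilon$ we have $A(s)\leq\min(2s,s\varepsilon^2C^{K_s})$. By \eqref{eq:CS}, the norm of $\one_{\{\rho<\varepsilon\}}(U^c_s-U^{\nu^2/2}_s)$ therefore tends to zero with $\varepsilon$, for each $c$.
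\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
Put $c(b)=-b(b+2\nu)/2$ and $c_0=c(a_\lambda)$. The function $c(\cdot)$ is strictly decreasing on $[-\nu,\infty)$, so $c_0<\nu^2/2$ by \eqref{eq:alower}. Let $F$ be admissible and homogeneous of degree $b$. Then
\[
L(|x|^{-b}F)(x)=|x|^{-2}\big(c(b)F+LF\big)(x/|x|).
\]
Suppose that $F$ and $LF$ satisfy \eqref{eq:corner}. Apply Lemma~\ref{lm:martingale} to $|x|^{-b}F$, include the factor $e^{-cA_t}$, and stop at $\zeta_s$. Lemma~\ref{lm:steps} provides an integrable bound, and we get, on $S$,
\begin{equation}\label{eq:duhamel}
U^c_sF-F=\int_0^sU^c_{s'}\Big[\rho^2\big((c(b)-c)F+LF\big)\Big]\,\ud s' .
\end{equation}

In Steps 1--3 we assume that $k$ is irrational and, by induction, that the hypothesis of Lemma~\ref{lm:essential} holds. Let $p_0\neq0$ be equivariant and homogeneous of degree $n(\lambda)$, and put $h=\Psi p_0$. By Theorem~\ref{th:KZ} and \eqref{eq:duhamel}, $h$ is a nonzero element of $L^2(m_0;\R^\B)$ which is fixed by the semigroup $U^{c_0}$.

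\emph{Step 1: the spectral radius.} Take $s$ from Lemma~\ref{lm:essential}, and let $r(c)$ be the spectral radius of $U^c_s$. We have $r(c_0)\geq1$. The function $r$ is continuous, because $U^c_s\leq e^{2s|c-c'|}U^{c'}_s$. Moreover, $r(c)<1$ for large $c$. Indeed, the $\varepsilon$ of Lemma~\ref{lm:essential} for $c=0$ serves for all $c\geq0$. For starting points with $\rho\geq\varepsilon$ we have $A(s)\geq s\varepsilon^2C^{-K_s}$, so $\|\one_{\{\rho\geq\varepsilon\}}U^c_s\|\to0$ as $c\to\infty$ by \eqref{eq:CS}.

Let $c\geq c_0$ satisfy $r(c)=1$. We claim that $c=c_0$. The essential spectral radius of $U^c_s$ is at most $1/2$. If the spectral radius of a positive operator exceeds its essential spectral radius, then it is an eigenvalue with a nonnegative eigenvector \cite{Nussbaum}. So the adjoint $(U^c_s)^*$ fixes some nonzero $u_0\geq0$. The function $u=\int_0^s(U^c_{s'})^*u_0\,\ud s'$ is nonnegative, nonzero, and fixed by the whole adjoint semigroup. By irreducibility, its components are positive almost everywhere. Pairing \eqref{eq:duhamel} with $u$ in $L^2(m_0)$ gives
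\begin{equation}\label{eq:orthogonal}
\int_Su\cdot\big((c(b)-c)F+LF\big)\,w\,\ud\theta=0
\end{equation}
for every $F=\Psi p$ which is homogeneous of degree $b$.

The integrals $\int_Su\cdot\Psi p\;w\,\ud\theta$ cannot vanish for all equivariant $p$. Otherwise, multiplying $p$ by invariant polynomials and using the Stone--Weierstrass theorem, we would get $u\cdot\Psi p=0$ almost everywhere for every $p$. But $\Psi(\theta)$ is invertible, and the values $p(\theta)$ fill the representation space because $G$ acts freely on the orbit of $\theta\in S$. This would force $u=0$.

Choose a homogeneous $p$ of the smallest degree for which the integral is nonzero. The term $LF$ in \eqref{eq:orthogonal} then contributes nothing, and so $c=c(b)$. Since $b\geq a_\lambda>-\nu$, we obtain $c\leq c_0$, as claimed. By continuity,
\[
r(c_0)=1\qquad\text{and}\qquad r(c)<1\quad\text{for all }c>c_0 .
\]

\emph{Step 2: closing the induction.} In particular, the semigroup $U^{\nu^2/2}$ has spectral radius less than one in every positive representation. By block triangularity, the same holds in the regular representation, so its norm tends to zero. In the Kazhdan--Lusztig basis, $M(s)$ has nonnegative entries and $\|M(s)\|$ is at most their sum. Now \eqref{eq:mellin} gives \eqref{eq:H} for $J$.

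\emph{Step 3: positivity and uniqueness.} Let $u$ be the function from Step 1 for $c=c_0$. Suppose that $\varphi\geq0$ is square integrable and that $\varphi\leq U^{c_0}_{s'}\varphi$ for all $s'$. Pairing with $u$ shows that equality holds. By irreducibility, either $\varphi=0$ or all components of $\varphi$ are positive, almost everywhere.

This alternative applies to the positive part of $h$. After changing the sign of $p_0$ if necessary, we conclude that $h\geq0$. The identity $h=U^{c_0}_{s'}h$ holds at every point of $S$, so irreducibility gives $h>0$ everywhere.

Now let $F\geq0$ be as in the statement. A nonnegative local martingale is a supermartingale, so $U^{c_0}_{s'}F\leq F$. For each constant $b>0$, the alternative therefore applies to $(bh-F)_+$. It shows that either $F\geq bh$ or $F\leq bh$, at all points and in all components. Hence $F$ is a multiple of $h$.

\emph{Step 4: rational $k$.} Take irrational $k_n\to k$, and let $h^{(n)}$ be the corresponding positive functions. Their components solve \eqref{eq:CM}, so they come from solutions $g^{(n)}_v$ of \eqref{eq:system} in case (ii). By the uniqueness of the decomposition \eqref{eq:AB}, these solutions satisfy \eqref{eq:intertwine}. Rescale so that the tuple $(g_v^{(n)})_v$ has norm one at the base point, and pass to a convergent subsequence. The limit is a nonzero tuple of solutions for the parameter $k$, and it satisfies \eqref{eq:intertwine} by Lemma~\ref{lm:face}.

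The corresponding function $h=\lim h^{(n)}$ is thus nonzero, nonnegative, admissible and homogeneous of degree $a_\lambda$, and its components solve \eqref{eq:CM}. By Lemma~\ref{lm:corner}, formula \eqref{eq:duhamel} applies to it. Irreducibility again gives $h>0$.
\end{proof}

\section{Expectation of the collision product}\label{sc:expectation}

We now take $J=\{1,\dots,N-1\}$ and write $a=a_\lambda$. Let $h$ and $\widehat h$ be the functions of Theorem~\ref{th:positive} for the given representation and for its transpose. Both satisfy \eqref{eq:corner}. The function
\[
\psi_t(x)=t^{-(a+\nu+1)}e^{-|x|^2/(2t)}\,\widehat h(x)
\]
is positive and admissible for the transposed representation, and it solves $\partial_t\psi=L\psi$. By Lemma~\ref{lm:martingale} and Fatou's lemma, $\widehat P_t\psi_s\leq\psi_{s+t}$. Together with \eqref{eq:reversal}, this gives the basic estimate
\begin{equation}\label{eq:domination}
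\ip{\psi_s}{P_tf}\leq\ip{\psi_{s+t}}{f}\qquad(f\geq0).
\end{equation}

\begin{lemma}\label{lm:regular}
Let $f\geq0$ satisfy $\ip{\psi_t}f<\infty$ for all $t>0$. Then $P_tf(x)$ is a smooth solution of $\partial_tP_tf=LP_tf$ on $(0,\infty)\times W$. For $x$ in a compact subset of $W$ and $t\geq t_0>0$, its components are at most $C\ip{\psi_{t+2}}f$.
\end{lemma}

\begin{proof}
Replace $f$ by $\min(f,n)$ and restrict the expectation to $\{\ell_t\leq n\}$. The resulting function is bounded. It has the space-time mean value property for $X$ on balls in $W$, because no letter is read inside such a ball. So its components are nonnegative solutions of the equation, whose coefficients are smooth in $W$. The parabolic Harnack inequality bounds them at $(t,x)$ by a constant times their integral over a fixed ball at time $t+1$. This is at most $C\ip{\psi_1}{P_{t+1}f}$. We conclude by \eqref{eq:domination}, monotone convergence and interior estimates.
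\end{proof}

\begin{lemma}\label{lm:true}
We have $P_th=h$ on $W$. If $k$ is irrational and $p$ is an equivariant polynomial, then $P_t(\Psi p)=\sum_l\frac{t^l}{l!}L^l(\Psi p)$ on $W$.
\end{lemma}

\begin{proof}
Let $F_t$ be the asserted right-hand side. It is a polynomial in $t$, it is admissible, and it solves $\partial_tF_t=LF_t$. The components of its coefficients are finite sums of homogeneous KZ functions of degrees $b\geq a$. Thus $M_uF_{t-u}(X_u)$ is a local martingale on $[0,t]$. By Lemmas~\ref{lm:corner} and~\ref{lm:steps}, it has an integrable bound up to $\zeta_s$. Hence
\begin{equation}\label{eq:stopped}
F_t(x)=\EE^x[M_tF_0(X_t);\zeta_s\geq t]+\mathcal R_s(x),\qquad|\mathcal R_s(x)|\leq\EE^x[M(s)\overline F(Y_s);\zeta_s<t],
\end{equation}
where $\overline F=\sup_{u\leq t}|F_u|$. We integrate over $s$, undo the time change, and use \eqref{eq:domination}:
\[
\int_0^\infty\ip{\psi_1}{|\mathcal R_s|}\,\ud s\leq\int_0^t\ip{\psi_1}{P_u(\rho^{-2}\overline F)}\,\ud u\leq\int_0^t\ip{\psi_{1+u}}{\rho^{-2}\overline F}\,\ud u .
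\]
The last expression is finite. Its angular integrals converge by \eqref{eq:corner} and the Cauchy--Schwarz inequality. Its radial integrands are Gaussians times $r^{a+b+2\nu-1}$, and $a+b+2\nu>0$ by \eqref{eq:alower}.

So $\mathcal R_s\to0$ almost everywhere along some sequence $s\to\infty$. By Lemma~\ref{lm:regular} we have $P_t|F_0|(x)<\infty$, so the first term in \eqref{eq:stopped} tends to $P_tF_0(x)$. Therefore $F_t=P_tF_0$ almost everywhere. Both sides are continuous, again by Lemma~\ref{lm:regular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
In view of Theorems~\ref{th:KZ} and~\ref{th:positive} and Lemma~\ref{lm:true}, only the determination of the measure remains. For each equivariant $p$, the vector measure $\EE^x[M_t;X_t\in\ud y]\,\Psi(y)p(y)$ has a finite exponential moment by Lemma~\ref{lm:regular}. Replacing $p$ by $qp$, we know its integrals against all symmetric polynomials $q$. These are the moments of its symmetrization, so they determine it. Finally, the vectors $\Psi(y)p(y)$ span $\R^\B$ at every $y\in W$.
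\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The martingale property follows from $P_th=h$ and multiplicativity. The same identity shows that
\[
P^h_t\big((x,v),(\ud y,v')\big)=\frac{h_{v'}(y)}{h_v(x)}\,\EE^x\big[(M_t)_{vv'};X_t\in\ud y\big]
\]
is a Markov semigroup on $W\times\B$. Define $\pi_t(\ud y,v)=\psi_{t,v}(y)h_v(y)w(y)\,\ud y$. By \eqref{eq:corner}, \eqref{eq:alower} and scaling, these measures have the same finite mass, which we normalize to one. The inequality \eqref{eq:domination} says that $\pi_sP^h_t\leq\pi_{s+t}$, so equality holds.

Let $Q_u$ be the kernel $P^h_{e^u-1}$ followed by the dilation $y\mapsto e^{-u/2}y$. By Brownian scaling, $(Q_u)$ is a Markov semigroup with invariant probability $\pi_1$. By Lemma~\ref{lm:support}, from every starting point $Q_1$ charges every set of positive $\pi_1$-measure. It is thus irreducible and aperiodic, and its iterates converge to $\pi_1$ in total variation from $\pi_1$-almost every point \cite[Theorem~4]{RR}. The same holds for $Q_u$ as $u\to\infty$, since the distance to $\pi_1$ is nonincreasing.

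Let $\varphi\geq0$ be continuous and $\R^\B$-valued with compact support in $W$, and put $\mu(\ud y,v)=\varphi_vh_vw\,\ud y$. Then $\mu\leq C\pi_1$. The density of $\mu Q_u$ with respect to $\pi_1$ is therefore at most $C$, and it converges in $L^1(\pi_1)$ to the constant $\ip\varphi h$. Let $\mathbf e_v$ be the $v$th basis vector, regarded as a constant function, and set
\[
\chi_v=\ip{\psi_1}{\mathbf e_v}=\int_W\frac{\pi_1(\ud y,v)}{h_v(y)}\in(0,\infty).
\]
With $e^u=1+t$, the homogeneity of $h$ and dominated convergence give
\[
(1+t)^{a/2}\ip\varphi{P_t\mathbf e_v}=\int_W\frac{\mu Q_u(\ud y,v)}{h_v(y)}\longrightarrow\ip\varphi h\,\chi_v .
\]
So $t^{a/2}P_t\mathbf e_v$ converges weakly to $\chi_vh$. Since $\ip{\psi_t}{\mathbf e_v}=t^{-a/2}\chi_v$, Lemma~\ref{lm:regular} and interior estimates show that these functions are locally bounded and equicontinuous for $t\geq2$. The convergence is therefore locally uniform on $W$.
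\end{proof}

\section{Planar diagrams}\label{sc:planar}

It remains to prove Theorem~\ref{th:planar} and its corollary. We first recall the facts that we use.

The Temperley--Lieb algebra is spanned by planar pairings of $N$ lower and $N$ upper points. The product places the second factor on top of the first and replaces each closed loop by a factor $\delta$. The generator $e_i$ joins $i$ to $i+1$ on both sides. The map $C_i\mapsto e_i$ respects \eqref{eq:hecke} and sends $M_t$ to $\omega_tD_t$.

For $N-j$ even, let $\B_j$ be the set of planar partial pairings of $N$ points with $j$ unpaired points, none of them enclosed by a pair. A diagram acts on an element of $\B_j$ attached to its top, with a factor $\delta$ for each loop and with result zero if two unpaired points become joined. These are the standard representations \cite{RSA}. They satisfy (P1), and they satisfy (P2) with $\lambda=(2^{(N-j)/2},1^j)$. They also satisfy (P3): the diagram with lower half $\fp$ and upper half the mirror image of $\fq$ is a product of generators, and it sends $\fq$ to $\delta^{(N-j)/2}\fp$. For this shape,
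\[
n(\lambda)=\frac{N^2+j^2}4-\frac N2,\qquad n(\lambda')=\frac{N-j}2,\qquad a_\lambda=2\vartheta_j .
\]
For $j=0$, let $\Gamma_{\fp\fq}$ be $\delta$ to the number of loops formed by $\fp$ and the mirror image of $\fq$. This matrix satisfies $\Gamma E_i=E_i^{\mathsf T}\Gamma$, and it is invertible for irrational $k$ \cite{RSA}.

For $4<\kappa<8$ and even $N$, we use the following results of Feng, Liu, Peltola and Wu \cite[Definitions~1.4 and~1.9, Theorem~1.10 and Section~1.4]{FLPW}. Put $b=(6-\kappa)/(2\kappa)$.
\begin{itemize}
\item[(Z1)] The functions $\mathcal Z_\fp=\mathcal Z_\fp^{(\kappa)}$ are positive, translation invariant, homogeneous of degree $-Nb$, and continuous in $\kappa$. For every $i$,
\[
\Big[\frac\kappa2\partial_i^2+\sum_{l\neq i}\Big(\frac2{x_l-x_i}\partial_l-\frac{2b}{(x_l-x_i)^2}\Big)\Big]\mathcal Z_\fp=0 .
\]
\item[(Z2)] As $x_i$ and $x_{i+1}$ tend to a common point with the other variables fixed, $\alpha_i^{2b}\mathcal Z_\fp$ has a finite limit. The limit is zero unless $\{i,i+1\}\in\fp$.
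\item[(Z3)] With loop weight $-2\cos(4\pi/\kappa)$, the sum $(\Gamma\mathcal Z)_\fq$ is a constant multiple of
\[
\Delta(x)^{2/\kappa}\oint\!\cdots\!\oint\ \prod_{r<r'}(u_{r'}-u_r)^{8/\kappa}\prod_{r,i}(u_r-x_i)^{-4/\kappa}\,\ud u_1\cdots\ud u_{N/2}.
\]
The contours are disjoint Pochhammer contours, one around each pair of $\fq$.
\end{itemize}

\begin{lemma}\label{lm:SLE}
Let $N$ be even and $\kappa=4/(1-k)$. In the representation on $\B_0$, the function $h$ is a positive multiple of $F=\Delta^{(1-3k)/2}\mathcal Z^{(\kappa)}$.
\end{lemma}

\begin{proof}
For rational $k$, the function $h$ was constructed as a limit from irrational parameters. By the continuity in (Z1), we may therefore assume that $k$ is irrational. We verify the hypotheses of the uniqueness statement in Theorem~\ref{th:positive}.

We have $2b=(1-3k)/2=2/\kappa-k$. The function $F$ is positive, and its degree is $bN(N-1)-Nb=2\vartheta_0$. Summing the equations in (Z1) over $i$, as in \cite{Cardy}, shows that $\Delta^{2/\kappa}\mathcal Z_\fp$ is annihilated by
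\[
\frac12\sum_i\partial_i^2-\frac4\kappa\Big(\frac4\kappa-1\Big)\sum_{i<l}\frac1{(x_l-x_i)^2}.
\]
Since $4/\kappa=1-k$, this operator equals $\Delta^kL\Delta^{-k}$ on translation invariant functions. Hence $LF=0$.

Next we check admissibility at the $i$th face. Near a point of this face, the integrals in (Z3) are finite sums of holomorphic functions multiplied by powers and logarithms of $\alpha_i$ \cite{Nilsson,Deligne}. The same holds for $\mathcal Z$, because $\Gamma$ is invertible. The limits in (Z2) are therefore locally uniform. So $F$ extends continuously to the face, where it takes values in the span of the patterns containing $\{i,i+1\}$. This span is the range of $E_i$, so $(1-E_i)F$ vanishes on the face.

Finally, $\Gamma E_iF=E_i^{\mathsf T}\Gamma F$. Each component of this vector is a multiple of $(\Gamma F)_\fq$ for a pattern $\fq$ containing $\{i,i+1\}$. In the corresponding integral, substitute $u=x_i+\alpha_iz$ on the contour around $x_i$ and $x_{i+1}$. The other contours can be kept away from these two points. The power of $\alpha_i$ that factors out is
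\[
\Big(\frac6\kappa-1\Big)+\frac2\kappa+\Big(1-\frac8\kappa\Big)=0,
\]
and what remains is analytic across the face. Thus $E_iF$ is analytic across the face, and $F$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:planar}]
The expectation in (b) is the $(\fp,\fq)$ entry of $\EE^x[M_t]$ in the representation on $\B_0$. So (b) follows from Theorem~\ref{th:main} and Lemma~\ref{lm:SLE}.

For (a), let $|D|_j$ be the sum of the matrix entries of a diagram $D$ in the representation on $\B_j$. It is zero if $D$ has fewer than $j$ through strands. It is positive if $D$ has exactly $j$, as one sees by applying $D$ to the mirror image of its upper half. By Theorem~\ref{th:main},
\[
\sum_D|D|_j\;\EE^x[\omega_t;D_t=D]\asymp t^{-\vartheta_j}.
\]
There are finitely many diagrams, so this proves the upper bound for every $j$. Since $\vartheta_{j+2}>\vartheta_j$, the diagrams with more than $j$ through strands contribute $o(t^{-\vartheta_j})$ to the sum. The lower bound follows.
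\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:percolation}]
For $k=1/3$ we have $\omega_t=1$, $\kappa=6$ and $\vartheta_j=j(j-1)/12$, which gives the first assertion. Let $N$ be even. The number of through strands does not increase with $t$, and it is nonzero with probability $O(t^{-1/6})$. So it vanishes eventually. From then on, $D_t\circ\fq$ is a fixed pattern $\fp_\infty$ that does not depend on $\fq$. Part (b) of the theorem gives $\PP^x(\fp_\infty=\fp)=c_\fq\mathcal Z^{(6)}_\fp(x)$. The constant equals one, because $\sum_\fp\mathcal Z^{(6)}_\fp=1$ \cite[eq.~(1.5)]{FLPW}.
\end{proof}

\section{Concluding remarks}\label{sc:conclusions}

The dimension $d=1/2-k$ found in \cite{HA1} describes the collisions of one pair of particles. Our results show that it also fixes the algebra which relates the collisions of different pairs, through the loop weight $\delta=2\sin\pi d$. The weight vanishes at the transition to the non-colliding phase. Inside the colliding phase there is a second distinguished point, $k=1/3$, at which the Temperley--Lieb weights become probabilities.

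Our formulas concern the image of the collision word in the Hecke algebra at the single value $\delta=2\cos\pi k$. They do not give the full law of the word. Also, the finite-time formula of Theorem~\ref{th:exact} is proved only for irrational $k$. At rational values, the KZ monodromy and a given positive representation need not be isomorphic, and we expect a complete formula to involve logarithmic solutions.

Most of the argument is phrased in terms of reflection groups. We expect a version of Theorem~\ref{th:main} for every finite reflection group with constant multiplicity $0<k<1/2$, although cell representations may then be reducible. Unequal multiplicities seem harder, because the Kazhdan--Lusztig basis can lose its positivity.

For the Dyson model on a circle, the collision word lies in an affine Hecke algebra. It would be interesting to know whether the decay rates at $k=1/3$ are then given by the whole-plane arm exponents of percolation. On the line, the numbers $2\vartheta_j=j(j-1)/6$ are the half-plane exponents.

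\end{document}
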